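\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\expect}{\mathbb{E}\,}
\newcommand{\ZL}{\mathbb{Z}_L}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\PH}{\boldsymbol{\Phi}}
\newcommand{\PI}{\boldsymbol{\Pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\textbf{Power Spectral Density Estimation from Periodic Nonuniform Samples under Worst-Case Interference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
This paper asks how many channels a multi-coset sampler needs if the weak subbands of a power spectrum are to remain measurable when any $s$ of its $L$ subbands are made arbitrarily strong.
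Resolving $L$ subbands takes about $\sqrt{L}$ channels and nulling the strong ones takes $s$.
We show that these two costs add.
The fewest channels that keep the Cram\'er-Rao bound of every weak subband bounded is between $s+\sqrt{L-s}-3/2$ and $s+\sqrt{2(L-s)}+2$.
With logarithmic factors more, the interference costs almost no accuracy.
A random pattern with $q\gg\sqrt{L}\ln^2L+s\ln^5L$ channels attains, simultaneously for all positions and powers of the interferers, the variance that would be optimal if there were no interferers and all other subband powers were known, up to a factor $1+o(1)$.
A weighted least squares estimator reaches this variance without being told where the interferers are.
In contrast, the usual least squares estimator is inefficient by an unbounded factor.
\end{abstract}

\section{Introduction}
The dynamic range of a spectrum analyzer describes its ability to measure a weak signal in the presence of a strong one.
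At the Nyquist rate, ideal filters separate the subbands of a signal, and the accuracy with which the power in one subband is measured does not depend on the others.
Below the Nyquist rate, the subbands alias onto one another.
Their powers may still be identifiable, but the random fluctuations of a strong subband now enter the estimates of the weak ones.

In this paper, we study this effect for the multi-coset (MC) power spectral density (PSD) estimation problem of Lexa, Davies and Thompson~\cite{ldt}.
A real, wide-sense stationary (WSS) signal $x(t)$ with Nyquist rate $W$ is sampled at the times $(nL+c)/W$, where $n\in\mathbb{Z}$ and $c$ runs over a \emph{sampling pattern} $C\subset\{0,\dotsc,L-1\}$ of $q$ offsets, one per channel.
After fractional delays, the correlations between the channels are linear functions of the powers in $L$ subbands of width $W/L$.
Counting equations gives the tradeoff $q(q-1)+1\geq L$, which permits arbitrarily low average rates $qW/L$.
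One application proposed in~\cite{ldt} is to find spectral holes for a cognitive radio.
There the subbands of interest are the weakest ones, and the receiver controls neither the strength nor the position of the others.

We therefore ask the following question.
\emph{How many channels are needed if the accuracy in the weak subbands must survive any $s$ subbands becoming arbitrarily strong?}
We call the strong subbands \emph{interferers}, and we count a subband and its mirror image separately.
The pattern is fixed before the interferers are placed, and the rest of the spectrum is unknown and need not be sparse.
The difficulty is that nulling $s$ interferers destroys about $2sq$ of the $q^2$ correlations, and the remainder must still determine nearly $L$ unknowns.

\subsection{Related work}
The patterns that identify all $L$ powers are the circular sparse rulers~\cite{romero,ariananda}.
The variance of the least squares estimate is computed in~\cite{shaghaghi,ariananda}, and the loss by a factor $L/q$ that appears below is the noise folding familiar from compressed sensing~\cite{folding}.
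Closest to our question is the work of Wang and Nehorai on direction finding with sparse arrays~\cite{wang}.
They show that, for a fixed set of sources in white noise, the Cram\'er-Rao bound (CRB) behaves differently at high power according to whether the sources are fewer than the sensors, and that coarray estimators can be very inefficient.
Our problem mixes their two regimes, since it has fewer than $q$ strong components and up to order $q^2$ weak ones, and we require bounds that hold for all positions.
Error bounds for variance estimation with more components than measurements are also known in activity detection~\cite{fengler,zarucha}, but they depend on the total received power or on the conditioning of the covariance matrix.

The property we study is a second order analogue of near-far resistance~\cite{lupas}.
Davenport et al.~\cite{davenport} show that projecting out interferers preserves the restricted isometry property.
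That result concerns waveforms and needs more measurements than there are weak components, which here would mean sampling at the Nyquist rate.
A coherence argument for powers, given in Section~\ref{subsect:random}, needs $q\gtrsim\sqrt{sL\ln L}$.
We are not aware of an earlier guarantee, for arbitrarily placed interferers, in which $s$ and $\sqrt{L}$ enter additively.

Several ingredients are borrowed.
Our dimension count is that of Ledermann's bound in factor analysis~\cite{ledermann}, our explicit pattern is a nested array~\cite{pal} with a lengthened dense part, and our estimator is covariance matching~\cite{anderson,ottersten} with sample splitting.
The probabilistic tools are credited in the Appendix.

\subsection{Main contribution}
The main contribution is to show that worst-case interference has an additive cost.
Theorem~\ref{thm:count} shows that bounded variance takes $s+\Theta(\sqrt{L-s})$ channels.
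Theorem~\ref{thm:main}, the principal result, shows that within logarithmic factors of this number, one random pattern gives asymptotically optimal variance for every configuration of interferers.
As a byproduct, we find that the asymptotic efficiency claimed in~\cite{ldt} for the least squares estimator does not hold.

\section{A variance bound for multi-coset samples}\label{sect:model}
In this section, we write down the CRB for a subband power and reduce its behavior under interference to a question about projections.

\subsection{Snapshot model}
We index offsets and subbands by $\ZL$, the integers modulo $L$, and write $e(t)\triangleq\exp(j2\pi t/L)$.
Subband $m$ reaches the channels through the vector $\ph_m\triangleq(e(cm))_{c\in C}$.
Define
\begin{equation}\label{equ:R}
\B{R}(\al)\triangleq\sum_{m\in\ZL}\alpha_m\ph_m\ph_m^H,\qquad\text{so that}\quad\B{R}(\B{1})=L\B{I}.
\end{equation}
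A vector $\al$ is \emph{even} if it is real and $\alpha_{-m}=\alpha_m$, in which case $\B{R}(\al)$ is real and symmetric.
A \emph{spectrum} is an even vector $\B{v}$ with positive entries.
We write $\al_S$ for $\al$ with its entries outside $S$ set to zero, $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius norm.
The symbols $K_0,K_1,\dotsc$ denote absolute constants.

As in the Appendix of~\cite{ldt}, the data are $N$ independent snapshots $\B{z}(n)\in\mathbb{R}^q$ of the fractionally delayed channels, each Gaussian with mean zero and covariance $\B{R}=\B{R}(\B{v})$.
Here $v_m$ is the power in subband $m$.
This model is exact when the delay filters are ideal and $x(t)$ is Gaussian with a PSD that is constant on each subband.
Other PSDs are considered at the end of Section~\ref{subsect:estimator}.

The Fisher information of one snapshot in an even direction $\al$ is $\tfrac12\norm{\B{R}^{-1/2}\B{R}(\al)\B{R}^{-1/2}}_F^2$.
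Hence the CRB for $v_m$, with all other powers unknown, is $\sigma_m^2(\B{v})/N$, where
\begin{equation}\label{equ:crb}
\sigma_m^2(\B{v})\triangleq\sup_{\al\text{ even},\ \alpha_m=1}\ \frac{2}{\norm{\B{R}^{-1/2}\B{R}(\al)\B{R}^{-1/2}}_F^2}\ \in(0,\infty].
\end{equation}

\subsection{Effect of interferers}
For $S\subset\ZL$, let $\PH_S$ be the matrix with columns $\ph_l$, $l\in S$, and let $\PI_S$ be the orthogonal projector onto the orthogonal complement of its range.
Then $\PI_S\B{R}(\al)\PI_S$ depends only on $\al_{S^c}$.
In particular, $\norm{\PI_S\B{R}^{1/2}}^2=\norm{\PI_S\B{R}\PI_S}\leq\norm{\B{R}(\B{v}_{S^c})}$.
Multiplying $\B{R}^{-1/2}\B{R}(\al)\B{R}^{-1/2}$ on the left by $\PI_S\B{R}^{1/2}$ and on the right by its adjoint gives
\begin{equation}\label{equ:null}
\norm{\PI_S\B{R}(\al_{S^c})\PI_S}_F\leq\norm{\B{R}(\B{v}_{S^c})}\,\norm{\B{R}^{-1/2}\B{R}(\al)\B{R}^{-1/2}}_F.
\end{equation}
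This is a lower bound on the Fisher information that does not involve the powers in $S$.

We say that a pattern \emph{tolerates $s$ interferers} if $\sigma_m(\B{v})$ is bounded over all spectra with at most $s$ entries greater than $1$ and all $m$ with $v_m\leq1$.

\begin{lemma}\label{lem:tolerate}
A pattern tolerates $s$ interferers if and only if, for every $S=-S$ with $|S|\leq s$, the map $\al\mapsto\PI_S\B{R}(\al)\PI_S$ is injective on the even vectors that vanish on $S$.
\end{lemma}
\begin{proof}
Suppose the maps are injective, and apply~\eqref{equ:null} with $S=\{l:v_l>1\}$.
We have $\norm{\B{R}(\B{v}_{S^c})}\leq L$ by~\eqref{equ:R}.
Since there are finitely many $S$, the left side of~\eqref{equ:null} is bounded away from zero when $m\notin S$ and $\alpha_m=1$.
Thus~\eqref{equ:crb} is bounded.
Conversely, suppose that $\al$ is in the kernel for some $S$, with $\alpha_m=1$.
For $\B{v}=\B{1}+\Delta\B{1}_S$ we have $\B{R}=L\B{I}+\Delta\PH_S\PH_S^H$.
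As $\Delta\to\infty$, $\B{R}^{-1/2}\to\PI_S/\sqrt{L}$, and so $\sigma_m(\B{v})\to\infty$.
\end{proof}

\section{Proposed sampling patterns and estimator}\label{sect:main}
We first count the channels needed for the variance to be bounded, and then those needed for it to be nearly optimal.
Afterwards we show how the bound is attained.

\subsection{Bounded variance (nested patterns)}
\begin{theorem}\label{thm:count}
For $0\leq s<L$, the smallest number $q^*$ of channels in a pattern that tolerates $s$ interferers satisfies
\begin{equation*}
s+\sqrt{L-s}-\tfrac32\ \leq\ q^*\ \leq\ s+\sqrt{2(L-s)}+2.
\end{equation*}
\end{theorem}
\begin{proof}
\textbf{Necessity.}
If $s\geq1$, let $t$ be the odd member of $\{s-1,s\}$ and let $S=\{-\frac{t-1}{2},\dotsc,\frac{t-1}{2}\}$.
If $s=0$, let $t=0$ and $S=\emptyset$.
Up to a scaling of its rows, $\PH_S$ is a Vandermonde matrix with distinct nodes, so it has rank $\min(q,t)$.
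The projector $\PI_S$ is real, and the even vectors vanishing on $S$ form a space of dimension at least $(L-t)/2$.
By Lemma~\ref{lem:tolerate}, we must have $q>t$, and this space must embed in the real symmetric matrices of order $q-t$.
Therefore
\begin{equation}\label{equ:count}
(q-t)(q-t+1)\geq L-t,
\end{equation}
which gives $q\geq t+\sqrt{L-t}-1/2$ and the lower bound.

\textbf{Sufficiency.}
Let $r$ be the least positive integer with $2r^2-1\geq L-s$, and take the offsets
\begin{equation}\label{equ:nested}
C=\{0,1,\dotsc,s+r-1\}\cup\{s+ir-1:2\leq i\leq r\},
\end{equation}
reduced modulo $L$ if necessary.
There are at most $s+2r-1\leq s+\sqrt{2(L-s)}+2$ of them.
Let $|S|=t\leq s$, and suppose that $\al$ is real, vanishes on $S$, and satisfies $\PI_S\B{R}(\al)\PI_S=\B{0}$.

Call a polynomial \emph{admissible} if its exponents lie in~\eqref{equ:nested} and it vanishes at $e(l)$ for all $l\in S$.
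The conjugated coefficient vector of such a polynomial lies in the range of $\PI_S$.
Hence, for admissible $g$ and $h$,
\begin{equation}\label{equ:gh}
\sum_m\alpha_m\,g(e(m))\,\overline{h(e(m))}=0.
\end{equation}
Let $p(\zeta)=\prod_{l\in S}(\zeta-e(l))$, and put $w_m=\alpha_m\overline{p(e(m))}$ for $m\notin S$.
By solving a Vandermonde system, choose the $t$ values $w_l$, $l\in S$, so that $\widehat{w}(d)\triangleq\sum_mw_me(dm)$ vanishes for $0\leq d<t$.
For $0\leq i<r$ the polynomial $h=\zeta^ip$ is admissible, and~\eqref{equ:gh} becomes
\begin{equation}\label{equ:rec}
\sum_cg_c\,\widehat{w}(c-i)=0\qquad\text{for all admissible }g=\sum_cg_c\zeta^c.
\end{equation}
The values $w_l$, $l\in S$, do not contribute here because $g(e(l))=0$.

First take $g=p$.
Since $p(0)\neq0$, we obtain successively $\widehat{w}(-1)=\dotsb=\widehat{w}(1-r)=0$.
Next, for $c$ in~\eqref{equ:nested}, take $g$ to be $\zeta^c$ minus its remainder modulo $p$.
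The remainder has degree less than $t$, so its terms in~\eqref{equ:rec} vanish and $\widehat{w}(c-i)=0$.
These indices $c-i$ cover $0,\dotsc,s+r^2-1$.

It follows that $y_m\triangleq w_mp(e(m))=\alpha_m|p(e(m))|^2$ satisfies $\widehat{y}(d)=\sum_cp_c\widehat{w}(d+c)=0$ for $0\leq d\leq s-t+r^2-1$.
Because $\B{y}$ is real, $\widehat{y}$ vanishes at $2(s-t+r^2)-1\geq L-t$ consecutive integers.
But $\B{y}$ has at most $L-t$ nonzero entries, so another Vandermonde argument gives $\B{y}=\B{0}$.
Thus $\al=\B{0}$, and Lemma~\ref{lem:tolerate} applies.
\end{proof}

\subsection{Optimal variance (random patterns)}\label{subsect:random}
Theorem~\ref{thm:count} does not control the size of the variance, and its proof divides by $|p(e(m))|^2$, which is tiny next to a cluster of interferers.
For a quantitative result we turn to the uniformly random patterns that were examined numerically in~\cite{ldt}.
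Let $T_s(\B{v})$ be the total power outside the $s$ strongest subbands.

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ with the following property.
Let $L\geq3$, $s\geq1$, $0<\epsilon\leq1$ and
\begin{equation}\label{equ:cond}
K_0\bigl(\epsilon^{-1}\sqrt{L}\,\ln^2L+\epsilon^{-2}s\ln^5L\bigr)\leq q\leq L/2.
\end{equation}
With probability at least $1-1/L$, a uniformly random pattern of $q$ offsets satisfies, for all spectra $\B{v}$ and all $m\neq-m$ simultaneously,
\begin{align}
\sigma_m(\B{v})&\leq(1+\epsilon)\Bigl[(v_m-\eta)_++\frac{L}{q}\,\eta\Bigr]\quad\text{whenever at most $s$ entries of $\B{v}$ exceed $\eta$},\label{equ:floor}\\
\sigma_m(\B{v})&\leq(1+\epsilon)\Bigl[v_m+\frac{T_s(\B{v})}{s}\Bigr].\label{equ:tail}
\end{align}
For the one or two subbands with $m=-m$, the same bounds hold with an extra factor $\sqrt2$.
\end{theorem}

The theorem rests on the following quantitative form of the condition in Lemma~\ref{lem:tolerate}, which is proved in the Appendix.

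\begin{proposition}\label{prop:key}
If~\eqref{equ:cond} holds with $K_0$ large enough, then with probability at least $1-1/L$, every $S$ with $|S|\leq s$ satisfies $\norm{\PH_S}^2\leq(1+\epsilon/4)q$ and
\begin{equation}\label{equ:key}
\norm{\PI_S\B{R}(\al)\PI_S}_F^2\geq(1-\epsilon/2)\,q^2\norm{\al}^2\qquad\text{for all real $\al$ that vanish on $S$}.
\end{equation}
\end{proposition}

No sparsity is required of $\al$, which may have nearly $q^2$ free entries.
To see what has to be shown, note that the projection removes an energy of order $\norm{\PH_S^H\B{R}(\al)}_F^2/q$.
The coherence bound $|\ph_l^H\ph_m|^2\lesssim q\ln L$ and~\eqref{equ:R} show that this is at most of order $sL\ln L\,\norm{\al}^2$, which suffices only if $q\gtrsim\sqrt{sL\ln L}$.
When $q$ is within logarithmic factors of $\sqrt{L}$, that argument allows a polylogarithmic number of interferers, whereas~\eqref{equ:cond} allows nearly $\sqrt{L}$.

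\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:key} with $2s$ in place of $s$.
Let $|S|\leq2s$ and $\pm m\notin S$.
An even $\al$ with $\alpha_m=1$ has $\norm{\al_{S^c}}^2\geq2$ if $m\neq-m$, and $\norm{\al_{S^c}}^2\geq1$ otherwise; this accounts for the factor $\sqrt2$.
In the first case, \eqref{equ:crb}, \eqref{equ:null} and~\eqref{equ:key} give
\begin{equation*}
\sigma_m(\B{v})\leq\frac{\norm{\B{R}(\B{v}_{S^c})}}{q\sqrt{1-\epsilon/2}}.
\end{equation*}
For~\eqref{equ:floor}, take $S=\{l:v_l>\eta\}\setminus\{\pm m\}$.
Then $\norm{\B{R}(\B{v}_{S^c})}\leq\eta L+(1+\epsilon/4)q(v_m-\eta)_+$.

For~\eqref{equ:tail}, sort the subbands by decreasing power, cut the list into groups $S_1,S_2,\dotsc$ of size $s$ (the last may be smaller), and take $S=(S_1\cup S_2)\setminus\{\pm m\}$.
No power in $S_i$ exceeds the average power in $S_{i-1}$, so
\begin{equation*}
\norm{\B{R}(\B{v}_{S^c})}\leq(1+\epsilon/4)\,q\Bigl[v_m+\sum_{i\geq3}\max_{l\in S_i}v_l\Bigr]\leq(1+\epsilon/4)\,q\Bigl[v_m+\frac{T_s(\B{v})}{s}\Bigr].
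\end{equation*}
Finally, $(1+\epsilon/4)/\sqrt{1-\epsilon/2}\leq1+\epsilon$.
\end{proof}

No choice of pattern improves on~\eqref{equ:floor}, even in its leading constant.

\begin{proposition}\label{prop:lower}
Consider any pattern of $q$ offsets, any $\epsilon>0$, and any spectrum with all entries at least $\eta>0$.
For all but at most $2L/(\epsilon^2q)$ of the subbands $m\neq-m$,
\begin{equation*}
\sigma_m(\B{v})\geq v_m-\eta+\frac{L\,\eta}{(1+\epsilon)q}.
\end{equation*}
When $\epsilon=1$ there are no exceptions.
The bound holds even if all other powers are known.
\end{proposition}
\begin{proof}
Use only the direction $\al=\B{1}_{\{\pm m\}}$ in~\eqref{equ:crb}.
The two leading eigenvalues of $\B{R}(\al)$ are $q\pm\gamma_m$, where $\gamma_m=|\sum_{c\in C}e(2mc)|\leq q$, and the others are zero.
Replacing $\B{R}$ by the smaller matrix $\eta L\B{I}+(v_m-\eta)\B{R}(\al)$ can only increase the denominator in~\eqref{equ:crb}.
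This matrix commutes with $\B{R}(\al)$, and we obtain $\sigma_m\geq v_m-\eta+L\eta/(q+\gamma_m)$.
By Parseval's relation, $\sum_m\gamma_m^2\leq2Lq$, which bounds the number of $m$ with $\gamma_m>\epsilon q$.
\end{proof}

\subsection{Tradeoffs under interference}
Theorem~\ref{thm:count} replaces the curve $q\approx\sqrt{L}$ of~\cite{ldt} by $q\approx s+\sqrt{L-s}$, up to a factor $\sqrt2$ in the second term.
If the interferers may occupy a fixed fraction $\theta$ of the band, then $q^*/L\to\theta$ as $L\to\infty$.
Arbitrarily low rates are therefore no longer available.
The critical rate is exactly the total bandwidth of the interferers, although their positions are unknown and the weak signal fills the rest of the band.

Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} give the tradeoff with observation time.
When $\sqrt{L}\ln^2L+s\ln^5L\ll q\leq L/2$, the worst-case CRB over the subbands at or below a level $\eta$, minimized over patterns, is $(1+o(1))(\eta L/q)^2/N$ (leaving aside $m=-m$).
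It does not depend on the number, position or power of the interferers.
For spectra with no clear floor, \eqref{equ:tail} shows that the strongest $s\asymp q/\ln^5L$ subbands contribute nothing to the error in the others.
Applied to a white spectrum, Proposition~\ref{prop:lower} shows that the term $T_s/s$ is then optimal up to a factor of order $\ln^5L$.

\subsection{An estimator that attains the bound}\label{subsect:estimator}
Suppose that $\B{R}(\cdot)$ is injective on even vectors, as it is for the patterns above.
Split the snapshots into batches of sizes $N_1$ and $N_2$, with sample correlation matrices $\widehat{\B{R}}_1$ and $\widehat{\B{R}}_2$, and let
\begin{equation}\label{equ:wls}
\widehat{\B{v}}\triangleq\arg\min_{\al\text{ even}}\norm{\widehat{\B{R}}_1^{-1/2}\bigl(\widehat{\B{R}}_2-\B{R}(\al)\bigr)\widehat{\B{R}}_1^{-1/2}}_F.
\end{equation}
This is a linear least squares problem, and it uses no knowledge of $s$, $\eta$ or the interferers.

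\begin{proposition}\label{prop:wls}
Let $0<\epsilon\leq1$ and $N_1\geq K_1q/\epsilon^2$.
For every spectrum, with probability at least $1-2e^{-q}$ over the first batch, and conditionally on that batch, $\widehat{\B{v}}$ is unbiased and $\var(\widehat{v}_m)\leq(1+\epsilon)\sigma_m^2(\B{v})/N_2$ for all $m$.
\end{proposition}
\begin{proof}
Call a real symmetric $\B{M}$ \emph{unbiased for $m$} if $\tr[\B{M}\B{R}(\al)]=\alpha_m$ for all even $\al$.
Then $\tr[\B{M}\widehat{\B{R}}_2]$ has mean $v_m$ and variance $2\norm{\B{R}^{1/2}\B{M}\B{R}^{1/2}}_F^2/N_2$.
By the Riesz representation theorem and~\eqref{equ:crb}, the smallest such variance is $\sigma_m^2/N_2$.
By the Gauss-Markov theorem, $\widehat{v}_m=\tr[\B{M}\widehat{\B{R}}_2]$ for the unbiased $\B{M}$ that minimizes $\norm{\widehat{\B{R}}_1^{1/2}\B{M}\widehat{\B{R}}_1^{1/2}}_F$.

If $a\B{R}\preceq\widehat{\B{R}}_1\preceq b\B{R}$, the latter norm lies between $a$ and $b$ times $\norm{\B{R}^{1/2}\B{M}\B{R}^{1/2}}_F$ for every $\B{M}$.
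The variance is then at most $(b/a)^2\sigma_m^2/N_2$.
With probability at least $1-2e^{-q}$, the singular values of an $N_1\times q$ standard Gaussian matrix are within $3\sqrt{q}$ of $\sqrt{N_1}$~\cite[Theorem II.13]{davidson}.
We may thus take $a,b=(1\mp3\sqrt{q/N_1})^2$, and $(b/a)^2\leq1+\epsilon$ for large $K_1$.
\end{proof}

If the set $S=-S$ of interferers is known, the PSD need not be constant on the subbands.
For $m\notin S$ with $m\neq-m$, \eqref{equ:key} and the Riesz theorem give an unbiased $\B{M}=\PI_S\B{M}\PI_S$ with $\norm{\B{M}}_F^2\leq1/((2-\epsilon)q^2)$.
Let $x=x_0+x_1$, where $x_0$ is Gaussian with PSD at most $\eta L/W$ and $x_1$ is any WSS signal whose PSD is confined to $S$.
The snapshots of $x_1$ lie in the range of $\PH_S$ and are removed exactly.
The $N$ stacked snapshots of $x_0$ have covariance at most $\eta L\B{I}$.
Hence the average of $\B{z}(n)^T\B{M}\B{z}(n)$ has mean $v_m$ and variance at most $2(\eta L)^2\norm{\B{M}}_F^2/N\leq(1+\epsilon)(\eta L/q)^2/N$.

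\subsection{Inefficiency of unweighted least squares}
The noncompressive estimate of~\cite{ldt} has the form $\tr[\B{M}\widehat{\B{R}}]$, where $\widehat{\B{R}}$ is the sample correlation matrix of all $N$ snapshots and $\B{M}$ is unbiased for $m$ and does not depend on the data.
No such estimate withstands one strong subband and its mirror image.

To see this, let $q\leq L/4$.
By~\eqref{equ:R}, $\sum_l\norm{\B{M}\ph_l}^2=L\norm{\B{M}}_F^2$, and each term is at most $q\norm{\B{M}}_F^2$.
So some $l\neq\pm m$ has $\norm{\B{M}\ph_l}^2\geq\norm{\B{M}}_F^2/2$.
Also, $1=\tr[\B{M}\B{R}(\B{1}_{\{\pm m\}})]\leq2q\norm{\B{M}}_F$.
For $\B{v}=\eta\B{1}+\Delta\B{1}_{\{\pm l\}}$, keeping only the cross term in the variance gives
\begin{equation*}
N\var\bigl(\tr[\B{M}\widehat{\B{R}}]\bigr)=2\tr[\B{M}\B{R}\B{M}\B{R}]\geq4\eta L\Delta\norm{\B{M}\ph_l}^2\geq\frac{\eta L}{2q^2}\,\Delta.
\end{equation*}
For a pattern that tolerates two interferers, $\sigma_m^2(\B{v})$ stays bounded as $\Delta\to\infty$.
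The ratio of the variance to the CRB, which does not depend on $N$, is therefore unbounded.
The efficiency argument in~\cite{ldt} does not apply because it maximizes the likelihood over all covariance matrices, whereas the model contains only the matrices~\eqref{equ:R}.

\section{Examples}
\subsection{Minimal patterns and Golomb rulers}
Suppose that $q\geq3$ and $L=q(q-1)+1$.
For $S=\{\pm1\}$ the matrix $\PH_S$ has rank two, so tolerance requires~\eqref{equ:count} with $t=2$, and this fails.
Every pattern on the boundary of the noncompressive region of~\cite{ldt} is thus defeated by a single real interferer.
The order-10 Golomb ruler used there for $L=64$ has a reported condition number of $1.4$.
However, \eqref{equ:count} with $t=3$ would require $56\geq61$.
As the three subbands around zero frequency grow, the CRB of some other subband diverges.

\subsection{Evenly distributed differences}
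Many channels and evenly distributed differences are not enough either.
Let $r$ divide $L$, and let $C$ consist of all offsets that are not multiples of $r$.
Every difference occurs between $(1-2/r)L$ and $(1-1/r)L$ times.
Yet $\sum_{k=0}^{r-1}\ph_{kL/r}=\B{0}$, so nulling the $r-1$ nonzero multiples of $L/r$ also nulls subband $0$.
The pattern does not tolerate $r-1$ interferers, however large $L$ is.
The same happens to any pattern that misses a residue class modulo $r$.
This is the Dirac comb obstruction that forces a logarithmic factor in random Fourier sampling~\cite{bandeira}.

\subsection{Spectrum sensing near strong transmitters}
Take $W=2$ GHz and a resolution of $5$ MHz, so that $L=400$.
Identifiability requires $21$ channels.
Now let strong transmitters occupy any $20$ of the positive frequency subbands, so that $s=40$.
By~\eqref{equ:count} with $t=39$, at least $58$ channels are needed.
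The pattern~\eqref{equ:nested} with $r=14$ tolerates these transmitters with $67$ channels, which is an average rate of $335$ MHz.

\section{Conclusion}
In this paper, we showed that $s$ arbitrarily strong and arbitrarily placed interferers add about $s$ channels to the cost of MC power spectrum estimation.
We also showed that, with logarithmic factors more, a random pattern and a weighted least squares estimator make their effect on the variance asymptotically negligible.
We have not closed the factor $\sqrt2$ in Theorem~\ref{thm:count}, and the constant and logarithms in~\eqref{equ:cond} are not optimized, so Theorem~\ref{thm:main} is informative only for very large $L$.
All results assume ideal fractional delays.
The leakage of finite filters places a separate limit on dynamic range.

\section{Appendix}
We prove Proposition~\ref{prop:key}.
Write $\ell=\ln L$ and $\lambda=q^2/L$.
By~\eqref{equ:cond}, $L$ is large when $K_0$ is.
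Draw the offsets $c_1,\dotsc,c_q$ one at a time without replacement.
For a given $\al$, put $\B{X}=\B{R}(\al)$ and $f(d)=\sum_m\alpha_me(dm)$, so that
\begin{equation*}
X_{ki}=f(c_k-c_i),\qquad\norm{f}^2=L\norm{\al}^2.
\end{equation*}
The aim is to show that $\norm{\PH_S^H\B{X}}_F^2$ is small compared with $q\norm{\B{X}}_F^2$.
A matrix Chernoff bound over the columns has a failure probability of only about $e^{-\lambda}$, which is too large for a union bound over $L^s$ sets.
We reach a probability exponentially small in $\beta q$ by allowing about $\beta q$ columns to be discarded, with $\beta$ of order $\epsilon/\ell^4$.
A separate combinatorial argument then shows that no set of so few columns matters.
The division is in the spirit of the light and heavy pairs of Kahn and Szemer\'edi~\cite{fks}.

\medskip\noindent\textbf{Typical patterns.}
With probability at least $1-1/(2L)$, the following all hold.
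\begin{itemize}
\item[(P1)] For all $|S|\leq s$, the eigenvalues of $\PH_S^H\PH_S$ lie between $(1-\epsilon/4)q$ and $(1+\epsilon/4)q$.
\item[(P2)] Every $d\in\ZL$ equals $c_k-c_i$ for at least $(1-\epsilon/4)\lambda$ pairs $(k,i)$.
\item[(P3)] For all $n\neq0$ and every initial or final segment $I$ of $\{1,\dotsc,q\}$, $|\sum_{k\in I}e(nc_k)|^2\leq24q\ell$.
\item[(P4)] For all integers $1\leq u\leq L/q$ and all $U,V\subset\ZL$ with $|U|,|V|\leq u$, $|C\cap(U+V)|\leq5u\ell$.
\end{itemize}

For (P1), let $\delta_s=\max_{|S|\leq s}\norm{\PH_S^H\PH_S/q-\B{I}}$, which never exceeds $s$.
If the offsets are drawn independently and $q\geq K_2\delta^{-2}s\ell^4$, then $\delta_s\leq\delta$ with probability at least $1-L^{-\ell^3}$~\cite[Theorem 12.31]{foucart}.
In that case $\expect(\delta_s-\epsilon/8)_+\leq sL^{-\ell^3}$.
The quantity $(\delta_s-\epsilon/8)_+$ is a convex function of a sum of matrices, one for each offset, so its mean does not increase when we sample without replacement~\cite[Theorem 4]{hoeffding},~\cite{gross}.
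By Markov's inequality, (P1) fails with probability at most $8sL^{-\ell^3}/\epsilon\leq L^{1-\ell^3}$.

For (P2), the case $d=0$ holds because $q\geq\lambda$.
For $d\neq0$, first include each offset $a$ independently with probability $q/L$, with indicator $\xi_a$.
The count $\sum_a\xi_a\xi_{a+d}$ has mean $\lambda$.
Each term shares a variable with at most two others, so the count is a sum of three binomial variables.
By Chernoff's bound, each falls more than $\epsilon\lambda/12$ below its mean with probability at most $e^{-\epsilon^2\lambda/288}\leq L^{-5}$.
Now take a union bound over $d$ and condition on $|C|=q$, an event of probability at least $1/(L+1)$.

For (P3), apply Hoeffding's inequality without replacement~\cite{hoeffding} to the real and imaginary parts.
Each of the at most $L^2$ sums fails with probability at most $4L^{-6}$.

For (P4), let $k=\lceil5u\ell\rceil$.
A fixed set of at most $u^2$ elements contains $k$ offsets with probability at most $\binom{u^2}{k}(q/L)^k\leq(eu/k)^k\leq L^{-5u}$.
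There are at most $L^{2u}$ pairs of nonempty sets $U,V$, and $\sum_uL^{-3u}\leq2L^{-3}$.

We note that (P2) implies
\begin{equation}\label{equ:energy}
\norm{\B{X}}_F^2\geq(1-\epsilon/4)\lambda\norm{f}^2=(1-\epsilon/4)q^2\norm{\al}^2.
\end{equation}

\medskip\noindent\textbf{Most columns.}
We treat the two triangular parts of $\B{X}$ separately, so that each column involves one fresh offset.

\begin{lemma}\label{lem:most}
Fix $S$ with $1\leq|S|\leq s$, and fix $0<\beta<1$.
Outside an event of probability at most $e^{-\beta q}$, (P1) and (P3) imply that there is a set $B\subset C$ with $|B|\leq3\beta q$ and the following property.
For every $\al$ vanishing on $S$, the strictly upper triangular part of $\B{X}$, with the columns in $B$ set to zero, is a matrix $\B{Y}$ with
\begin{equation*}
\norm{\PH_S^H\B{Y}}_F^2\leq2q\Bigl(\ell+\frac{48\lambda s\ell}{\beta q}\Bigr)\norm{f}^2.
\end{equation*}
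The same is true of the strictly lower triangular part.
\end{lemma}
\begin{proof}
For $1\leq i\leq q$ and $b\in\ZL$, define a positive semidefinite matrix $\B{Z}_{i,b}$ on $\mathbb{C}^{S^c}$ by
\begin{equation*}
\al^H\B{Z}_{i,b}\,\al=\frac{1}{2qL}\sum_{l\in S}\Bigl|\sum_{k<i}e(-lc_k)f(c_k-b)\Bigr|^2.
\end{equation*}
If column $i$ is kept, it contributes $2qL\,\al^H\B{Z}_{i,c_i}\al$ to $\norm{\PH_S^H\B{Y}}_F^2$.
Let $\mu=12s\ell/L$, and call step $i$ \emph{regular} if
\begin{equation*}
\B{Z}_{i,b}\preceq\B{I}\ \text{ for all }b,\qquad\frac1L\sum_b\B{Z}_{i,b}\preceq\mu\B{I}.
\end{equation*}
Regularity depends only on $c_1,\dotsc,c_{i-1}$.
Under (P1) the first condition holds, since $\norm{\PH_S}^2\leq2q$ and $\sum_k|f(c_k-b)|^2\leq L\norm{\al}^2$.
Under (P3) the second holds, by Parseval's relation in $b$, since the inner sum equals $\sum_{m\notin S}\alpha_me(-bm)\sum_{k<i}e((m-l)c_k)$ and $m\neq l$.

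We select columns with the trace exponential potential of Ahlswede and Winter~\cite{ahlswede}.
Start with $\B{A}=\B{0}$, and do nothing at irregular steps.
At a regular step, let $\B{Z}=\B{Z}_{i,c_i}$.
If $\tr[e^{\B{A}}\B{Z}]>(2\mu/\beta)\tr e^{\B{A}}$, put $c_i$ in $B$.
Otherwise, add $\B{Z}$ to $\B{A}$.

Given the past, $c_i$ takes each value with probability at most $2/L$.
By Markov's inequality, it is put in $B$ with conditional probability at most $\beta$.
Hence $\expect e^{|B|}\leq e^{2\beta q}$, and $|B|>3\beta q$ has probability at most $e^{-\beta q}$.
Whenever $\B{Z}$ is added, the Golden-Thompson inequality and $e^{\B{Z}}\preceq\B{I}+2\B{Z}$ give
\begin{equation*}
\tr e^{\B{A}+\B{Z}}\leq\tr e^{\B{A}}+2\tr[e^{\B{A}}\B{Z}]\leq(1+4\mu/\beta)\tr e^{\B{A}}.
\end{equation*}
The potential starts at no more than $L$, so at the end $\norm{\B{A}}\leq\ell+4\mu q/\beta$.
If all steps are regular, then $\norm{\PH_S^H\B{Y}}_F^2=2qL\,\al^H\B{A}\al$, which gives the claim.
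For the lower triangular part, reveal the offsets in reverse order.
\end{proof}

\medskip\noindent\textbf{Few columns.}
Form a bipartite graph between $C$ and $\ZL$ by joining $b\in C$ to $d\in\ZL$ when $b+d\in C$.
The edge $(b,d)$ stands for the entry of $\B{X}$ in column $b$ and row $b+d$, whose value is $f(d)$.
Let $E(B,H)$ be the number of edges between $B\subset C$ and $H\subset\ZL$.
The next proof covers popular sums by the sumset of small random samples, a device also used in the study of random Cayley graphs (see, e.g.,~\cite{alon}).

\begin{lemma}\label{lem:graph}
Under (P4), $E(B,H)\leq\kappa(|B|+|H|)$ whenever $|B|\leq L/(2q)$, where $\kappa=K_3\ell^4$.
\end{lemma}
\begin{proof}
For a power of two $u\leq L/q$, let $F(u)$ be the maximum of $E(B,H)$ over $|B|,|H|\leq u$.
Take $u\geq2$ and a maximizing pair.
Let $B'$ consist of the $b\in B$ with more than $\kappa_0=12500\ell^3$ neighbors in $H$.
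We claim that $|B'|\leq u/2$.

By (P4), the set $G=C\cap(B+H)$ has at most $5u\ell$ elements.
Form $U\subset G$ and $V\subset H$ by keeping elements independently, with probabilities $1/(250\ell^2)$ and $1/(50\ell)$ respectively.
Both sets have expected size at most $u/(50\ell)$.
For $b\in B'$, the events $\{d\in V,\ b+d\in U\}$, as $d$ runs over the neighbors of $b$ in $H$, are independent and have probability $1/\kappa_0$.
Thus $b\in U-V$ with probability at least $1/2$.
On the other hand,
\begin{equation*}
|B\cap(U-V)|\leq5\ell(|U|+|V|).
\end{equation*}
This follows from (P4) if $|U|\leq u$, and from $|B|\leq u$ otherwise.
Taking expectations gives $|B'|/2\leq u/5$, which proves the claim.

Splitting $H$ into two halves now yields $F(u)\leq\kappa_0u+2F(u/2)$.
Since $F(1)\leq1$, we have $F(u)/u\leq1+\kappa_0\log_2L$.
Finally, given a nonempty $B$ with $|B|\leq L/(2q)$ and any $H$, choose a power of two with $|B|\leq u<2|B|$ and cut $H$ into parts of size at most $u$.
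Then $E(B,H)\leq(|H|+u)F(u)/u$, as required.
\end{proof}

\begin{lemma}\label{lem:few}
Assume (P1) and (P4), and let $B\subset C$ and $|S|\leq s$.
Let $\B{Y}$ be obtained from $\B{X}$ by setting to zero all columns outside $B$ and any further entries.
Then
\begin{equation*}
\norm{\PH_S^H\B{Y}}_F^2\leq8\kappa q\bigl(1+4q|B|/L\bigr)\norm{f}^2+4\kappa s\norm{\B{X}}_F^2.
\end{equation*}
\end{lemma}
\begin{proof}
Cut $B$ into at most $1+4q|B|/L$ parts of size at most $L/(2q)$, and consider the graph between one part and $\ZL$.
By Lemma~\ref{lem:graph}, each of its subgraphs has a vertex of degree at most $2\kappa$.
Remove such vertices one at a time, and assign each edge to the endpoint that is removed first.
Every vertex receives at most $2\kappa$ edges.

Do this for each part, and write $\B{Y}=\B{Y}'+\B{Y}''$, where $\B{Y}'$ holds the entries assigned to their difference $d$ and $\B{Y}''$ holds those assigned to their column $b$.
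Each difference is used in $\B{Y}'$ at most $2\kappa$ times per part, so
\begin{equation*}
\norm{\PH_S^H\B{Y}'}_F^2\leq2q\norm{\B{Y}'}_F^2\leq4\kappa q\bigl(1+4q|B|/L\bigr)\norm{f}^2.
\end{equation*}
Each column of $\B{Y}''$ has at most $2\kappa$ nonzero entries, and the entries of $\PH_S$ have modulus one.
By the Cauchy-Schwarz inequality, $\norm{\PH_S^H\B{Y}''}_F^2\leq2\kappa s\norm{\B{X}}_F^2$.
Twice the sum of these two bounds gives the result.
\end{proof}

\medskip\noindent\textbf{Completion of the proof.}
For $S=\emptyset$, \eqref{equ:key} follows from~\eqref{equ:energy}.
Assume (P1)--(P4), and assume that the conclusion of Lemma~\ref{lem:most} holds for both triangular parts and for all nonempty $S$ with $|S|\leq s$.
The second assumption costs a probability of at most $2L^se^{-\beta q}$.

Split $\B{X}$ into five matrices: the kept and the discarded columns of each triangular part, and the diagonal $f(0)\B{I}$.
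Lemma~\ref{lem:most} bounds the kept columns.
Lemma~\ref{lem:few} bounds the discarded ones, with $4q|B|/L\leq12\beta\lambda$.
The diagonal contributes $sq|f(0)|^2\leq s\norm{\B{X}}_F^2$.
By~\eqref{equ:energy} we have $\norm{f}^2\leq2\norm{\B{X}}_F^2/\lambda$, and by (P1) the projector $\B{P}=\B{I}-\PI_S$ satisfies $\B{P}\preceq(2/q)\PH_S\PH_S^H$.
Together these give
\begin{equation*}
\norm{\B{P}\B{X}}_F^2\leq\frac2q\norm{\PH_S^H\B{X}}_F^2\leq K_4\Bigl(\kappa\beta+\frac{\kappa}{\lambda}+\frac{s\ell}{\beta q}+\frac{\kappa s}{q}\Bigr)\norm{\B{X}}_F^2,
\end{equation*}
with $K_4\geq1$.
Choose $\beta=\epsilon/(32K_4\kappa)$.
If $K_0$ is large enough, \eqref{equ:cond} makes each of the four terms in parentheses at most $\epsilon/(32K_4)$.
Thus $\norm{\B{P}\B{X}}_F^2\leq(\epsilon/8)\norm{\B{X}}_F^2$.
The bound on the third term also gives $\beta q\geq32s\ell$, so $2L^se^{-\beta q}\leq1/(2L)$.

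For real $\al$ the matrix $\B{X}$ is Hermitian, and therefore
\begin{equation*}
\norm{\PI_S\B{X}\PI_S}_F^2=\norm{\B{X}}_F^2-2\norm{\B{P}\B{X}}_F^2+\norm{\B{P}\B{X}\B{P}}_F^2\geq(1-\epsilon/4)\norm{\B{X}}_F^2.
\end{equation*}
With~\eqref{equ:energy}, this proves~\eqref{equ:key}.
The bound on $\norm{\PH_S}$ is part of (P1). \qed

\end{document}
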